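# NONCONVERGENCE OF SPACE DILATION ALGORITHMS FOR SMOOTH NONCONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We show that Shor's r-algorithm with exact line search and any fixed dilation coefficient can fail on a coercive $C^\infty$ function of $n\ge 9$ variables whose only stationary point is its minimum point. The gradients stay bounded away from zero for an open set of starting points. The same is true of every deterministic algorithm with exact line search that dilates space in the plane of the last two gradients, provided that the dilations are bounded, their product grows faster than every polynomial, and they are chosen from the inner products of successive gradients in the transformed space. For the r-algorithm we also obtain failure, from one starting point, with every deterministic Wolfe line search of bracketing type. The function depends on the algorithm.*

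## 1. INTRODUCTION

We consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is smooth and coercive, that is,

$$f(x)\to+\infty\quad\text{as}\quad |x|\to\infty. \tag{2}$$

An algorithm with space dilation takes gradient steps in variables that are changed at every iteration, usually by an operator $R_\beta(S)=I+(\beta-1)SS^T$ with $|S|=1$ and $0<\beta<1$. In the $r$-algorithm of Shor and Zhurbenko [14], $S$ is the direction of the difference of two successive gradients. This method is applied to nonconvex as well as convex problems [5].

Shor's convergence theorem [13] covers nonconvex piecewise smooth functions, but it *assumes* that $|x^{k+1}-x^k|\to0$. Pham Trong Quat [11] replaced Shor's step length rule by an implementable one of Wolfe type. He derived the assumption from strict convexity, and proved convergence for minimax problems in which $0\notin\operatorname{aff}\partial f(x)$ away from the solution. The known difficulties of the method come from nonsmoothness: see Stetsyuk [15] and the numerical cycles of Guo and Lewis [4]. In the smooth case, Burke, Lewis and Overton [1] studied its speed on convex quadratics.

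For a smooth function, the condition on $\operatorname{aff}\partial f(x)$ says only that there is no stationary point other than the solution. This leaves two questions. Is the assumption on the steps, or the convexity that replaces it, really needed? If so, can a better choice of the coefficient or the direction of dilation remove the need?

We show that it is needed, and that no rule in a large class removes it. The class is defined in Section 2. It contains

- all deterministic algorithms with exact line search that dilate in the plane of the last two gradients, by rules using only quantities observed in the transformed space;
- the $r$-algorithm with any deterministic Wolfe line search of bracketing type.

The dilations must be bounded, and their product must grow superpolynomially, as it does for a fixed coefficient. For each such algorithm and each $n\ge9$ we construct a coercive $C^\infty$ function with a single stationary point on which the gradients at the iterates stay bounded away from zero (Theorem 1). The function is strictly convex on every search line, so the failure is not caused by a poor choice among local minima. With exact line search, and rules using only inner products of gradients, a modified function gives failure from an open set of starting points (Theorem 2). Some growth condition is necessary, since the algorithms converge when the product of the dilations is $O(\sqrt k)$.

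The closest earlier results concern other methods. Powell [12] gave examples for conjugate gradients, Mascarenhas [7], [8] and Dai [2] for BFGS, and Liu et al. [6] for DFP. Diao [3] treats a class of methods that generate conjugate directions, which the $r$-algorithm does not do. From [7], [8], [12] we take the picture of iterates moving along a flat part of a level set, and from [2] the requirement of convexity on search lines. We know of no earlier smooth counterexample for the $r$-algorithm.

Since our rules are arbitrary, we cannot look for a symmetric orbit of a fixed formula. We build the run step by step, as a resisting oracle does [9], and then interpolate it in the manner of Whitney [16].

Section 2 describes the algorithms and Section 3 proves the theorems. Section 4 gives an explicit example in the plane, with Wolfe steps.

## 2. ALGORITHM

Fix $\beta\in(0,1)$ and numbers $\delta_k\in[0,1-\beta]$ such that

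$$D_k/\ln k\to+\infty,\qquad\text{where } D_k=\sum_{j<k}\delta_j. \tag{3}$$

A positive constant sequence satisfies (3). Given $x^1$ and a nonsingular matrix $B_1$, normally $B_1=I$, the $k$-th iteration is as follows.

**Step 1:** Compute $g^k=\nabla f(x^k)$, and stop if $g^k=0$. Set $\xi^k=B_k^Tg^k$ and $d^k=B_k\xi^k$.

**Step 2:** Choose $t_k>0$ and set $x^{k+1}=x^k-t_kd^k$.

**Step 3:** Compute $\eta^k=B_k^T\nabla f(x^{k+1})$.

**Step 4:** Set $B_{k+1}=B_kW_k$. Here $W_k$ is symmetric and is the identity on the orthogonal complement of $\operatorname{span}\{\xi^k,\eta^k\}$. Its eigenvalues lie in $[\beta,1]$, and the smallest is at most $1-\delta_k$.

In all runs constructed below, $\xi^k$ and $\eta^k$ are linearly independent. Let $P_k$ be the $2\times2$ matrix of $W_k$ in the orthonormal basis obtained from them by the Gram–Schmidt process. For $t\ge0$ put

$$\varphi_k(t)=f(x^k-td^k)-f(x^k),\qquad \varphi_k^-=\min\{\varphi_k,0\}.$$

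The *record* of iteration $k$ consists of the function $\varphi_k^-$ and the numbers $|\xi^k|$, $(\xi^k,\eta^k)$, $|\eta^k|$. We assume that

- $t_k$ is determined by $\varphi_k^-$ and the records of the earlier iterations;
- $P_k$ is determined by the records of iterations $1,\dots,k$.

These rules may be discontinuous and may depend on $k$. We consider two types of algorithm.

**Type A.** The line search is exact, that is, $t_k$ minimizes $\varphi_k$. The rule for $P_k$ is arbitrary.

**Type B.** We have $W_k=R_{\beta_k}(S^k)$, where $S^k=(\eta^k-\xi^k)/|\eta^k-\xi^k|$ and the rule for $\beta_k\in[\beta,1-\delta_k]$ is arbitrary. The step satisfies the Wolfe conditions

$$\varphi_k(t_k)\le-m_2t_k|\xi^k|^2,\qquad(\xi^k,\eta^k)\le m_1|\xi^k|^2, \tag{4}$$

with fixed $0<m_2<m_1<1$.

**Remark 1.** Type A contains the $r$-algorithm with fixed or adaptive coefficients, dilation along the gradient, dilation along $\eta^k/|\eta^k|-\xi^k/|\xi^k|$, and rank-two dilations in the same plane. A line search *of bracketing type* is one that depends on $\varphi_k$ only through $\varphi_k^-$. Doubling and bisection with Wolfe or Goldstein tests have this property, so type B contains the algorithm of [11] with such a search. Restarts, randomized rules, nonmonotone steps, and rules that use lengths measured in the original space are not covered.

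**Lemma 1.** *(i) The records are unchanged by an affine change of variables, if $B_1$ is transformed accordingly.*

*(ii) Suppose that $\varphi_k^-$ is the negative part of a convex parabola with minimum point $t^*>0$. Then $t_k=\theta_kt^*$ with*

$$|1-\theta_k|\le1-\theta_0, \tag{5}$$

*where $\theta_0=1$ for type A and $\theta_0=\min\{1-m_1,2m_2\}$ for type B.*

P r o o f. The substitution $x=Qx'+x^0$ multiplies gradients by $Q^T$ and $B_k$ by $Q^{-1}$. It therefore leaves $\xi^k$, $\eta^k$ and $\varphi_k$ unchanged. Since $\varphi_k'(0)=-|\xi^k|^2$ and $\varphi_k'(t_k)=-(\xi^k,\eta^k)$, conditions (4) for a parabola say that $1-m_1\le\theta_k\le2-2m_2$. This completes the proof.

By (i) we are free to choose $B_1$ and to normalize it at the end.

## 3. NONCONVERGENCE

Fix an algorithm of type A or B and a dimension $n\ge9$. We write points as $x=(v,u)$ and gradients as $g=(p,q)$, with $v,p\in R^3$.

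The idea is to keep the transformed gradients almost inside the three-dimensional space of the $p$-components. Then essentially only this space is dilated. A $q$-component that is too small to affect the dilation is nevertheless large enough to determine the search direction, so we can send $u$ wherever we like. Three coordinates of $u$ will store the next gradient, and three more will keep the search lines apart.

We begin with an elementary fact. For an affine function $l(e')=l_0+(l_1,e')$ on a plane, put $\|l\|=|l_0|+|l_1|$.

**Lemma 2.** *There is an absolute constant $\tau\in(0,1)$ with the following property. For any 21 affine functions on a plane there is a unit vector $e'$ at which each of them satisfies $|l(e')|\ge\tau\|l\|$.*

P r o o f. Let $\|l\|=1$ and $\tau<1/2$. If $|l_1|\le1/4$, then $|l|\ge1/2$ on the unit circle. Otherwise the set $\{|l|<\tau\}$ is a strip of width at most $8\tau$, which meets the circle in a set of length $O(\sqrt\tau)$. For small $\tau$, 21 such sets cannot cover the circle. This completes the proof.

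We now plan the run in $R^3$ by presenting artificial records to the rules of the algorithm. Let $\varepsilon$ and $\varepsilon_k$ be positive numbers, to be specified later. The state of the plan consists of a number $a_k>0$, a unit vector $e_k\in R^3$ and a nonsingular $3\times3$ matrix $A_k$. Initially

$$a_1=\varepsilon^2,\qquad e_1=\bar p^1=(1,1,1)/\sqrt3,\qquad A_1=\varepsilon^2I.$$

Stage $k$ of the plan has three parts.

(a) We present $|\xi^k|=a_k$ and the negative part of the parabola

$$\pi_k(t)=-a_k^2\,t\,(1-\varepsilon_ka_kt/2).$$

The step rule returns $t_k=\theta_k/(\varepsilon_ka_k)$, where $\theta_k$ satisfies (5).

(b) We present, as the coordinates of $\eta^k$ in the Gram–Schmidt basis, the vector

$$b=(b_1,b_2)=\big((1-\theta_k)a_k,\ 1/\|A_k^{-1}\|_F\big),$$

where $\|\cdot\|_F$ is the Frobenius norm. This agrees with $\pi_k'(t_k)=-a_kb_1$. The dilation rule returns $P_k$. Put $\kappa=(\kappa_1,\kappa_2)=P_k^2b$. The index $k$ on $b$ and $\kappa$ is omitted.

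(c) We choose a unit vector $e_k'\perp e_k$. Let $\bar b=b_1e_k+b_2e_k'$. Let $\bar W_k$ act as $P_k$ in the basis $e_k,e_k'$ and fix the normal to their plane. Set

$$\bar p^{k+1}=A_k^{-1}\bar b,\qquad a_{k+1}=|P_kb|,\qquad e_{k+1}=\bar W_k\bar b/a_{k+1},\qquad A_{k+1}=\bar W_k(I+E_k)A_k. \tag{6}$$

The matrix $E_k$ is a disturbance, which becomes known only after $e_k'$ has been chosen. Note that $b$ and $P_k$ are known before that choice.

**Lemma 3.** *There are constants $c_0,\mu,\varepsilon_0\in(0,1/2]$, depending only on $\beta$ and $\theta_0$, and a way of choosing the vectors $e_k'$, such that as long as $\sum\|E_k\|\le\varepsilon_0$ we have*

*(i) $b_2\ge\mu|b|$ and $\kappa_2\ge\mu|b|$;*

*(ii) $c_0\le|\bar p^k|\le1/\mu$;*

*(iii) $\|A_k\|_F\le4\varepsilon^2\exp(-c_0D_k)$.*

P r o o f. We first prove (i), which holds for every choice of $e_k'$. For type A we have $b_1=0$ and $\kappa_2\ge\beta^2b_2$.

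For type B put $\Delta=b-(a_k,0)=(-\theta_ka_k,b_2)$. Then $(\Delta,b)=|\Delta|^2-\theta_ka_k^2$, so

$$\kappa_2=b_2\Big[1-(1-\beta_k^2)\frac{(\Delta,b)}{|\Delta|^2}\Big]\ge\beta^2b_2.$$

It remains to bound $h_k=a_k/b_2=a_k\|A_k^{-1}\|_F$. From $(a_k,0)=((0,b_2)-\Delta)/\theta_k$ and $P_k\Delta=\beta_k\Delta$ we obtain $|P_k(a_k,0)|\le\beta_ka_k+2b_2/\theta_k$. Hence

$$a_{k+1}\le(1-\theta_0)\beta_ka_k+3b_2/\theta_0,\qquad \|A_{k+1}^{-1}\|_F\le\frac1{(1-\varepsilon_0)\beta_kb_2}.$$

For $\varepsilon_0\le\theta_0/2$ this gives $h_{k+1}\le(1-\theta_0/2)h_k+6/(\beta\theta_0)$. Since $h_1=\sqrt3$, we have $h_k\le12/(\beta\theta_0^2)$ for all $k$, and (i) follows.

For $z\in R^3$ write $z_\parallel=(z,e_k)$, and let $z_\perp$ be the component of $z$ orthogonal to $e_k$. Put $c_1=\beta\tau\mu/4$ and $c_2=\tau\mu c_1/2$. We shall maintain the inequalities

$$|z_\perp|\ge c_1|z|,\qquad|z_\parallel|\ge c_2|z|,\qquad|w_\perp|\ge c_1|w| \tag{7}$$

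for every column $z$ of $A_k$ and every column $w$ of $A_k^{-T}$. They hold for $k=1$.

Let $(s_1,s_2)$ be a unit eigenvector of $P_k$ for its smallest eigenvalue. We apply Lemma 2 to the following functions of $e'\in e_k^\perp$, four for each $z$ and three for each $w$:

$$(z,e_k\times e'),\quad b_2z_\parallel-b_1(z,e'),\quad\kappa_1z_\parallel+\kappa_2(z,e'),\quad s_1z_\parallel+s_2(z,e'),$$

$$(w,e_k\times e'),\quad\kappa_2w_\parallel-\kappa_1(w,e'),\quad b_1w_\parallel+b_2(w,e').$$

Let $e_k'$ be the resulting vector.

The first function, and the second divided by $|b|$, are components of $z$ along unit vectors orthogonal to $\bar b$. So the distance from $z$ to the line $R\bar b$ is at least

$$\tau\max\{|z_\perp|,\mu|z_\parallel|\}\ge\tau\mu|z|/2.$$

Therefore the distance from $\bar W_kz$ to $Re_{k+1}$ is at least $2c_1|z|$. The third function equals $a_{k+1}(\bar W_kz,e_{k+1})$, and $a_{k+1}\le|b|$. Thus

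$$|(\bar W_kz,e_{k+1})|\ge\tau\mu|z_\perp|\ge2c_2|z|.$$

In the same way, the fifth and sixth functions show that the distance from $w$ to $R\bar W_k^2\bar b$ is at least $\tau\mu|w|/2$. Since $\|\bar W_k\|\le1$, the distance from $\bar W_k^{-1}w$ to $Re_{k+1}$ is at least $\tau\mu|w|/2=2c_1|w|/\beta$.

Now $|\bar W_kz|\le|z|$ and $|\bar W_k^{-1}w|\le|w|/\beta$. Hence (7) holds at stage $k+1$ with a factor 2 to spare when $E_k=0$. It therefore holds whenever $\varepsilon_0$ is small enough.

The values of the seventh function are the coordinates of $\bar p^{k+1}$. Consequently

$$\tau c_1=\tau c_1b_2\|A_k^{-1}\|_F\le|\bar p^{k+1}|\le|b|/b_2\le1/\mu.$$

Finally, the fourth function gives

$$|z|^2-|\bar W_kz|^2\ge\delta_k\big(s_1z_\parallel+s_2(z,e_k')\big)^2\ge\delta_k\tau^2c_2^2|z|^2.$$

With $c_0=\tau^2c_2^2/2$ we obtain $\|A_{k+1}\|_F\le(1-c_0\delta_k+\|E_k\|)\|A_k\|_F$, which implies (iii). This completes the proof.

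From now on we take

$$\varepsilon_k=\varepsilon\exp(-c_0D_k/2).$$

Then $\varepsilon_{k+1}\le\varepsilon_k\le2\varepsilon_{k+1}$. Lemma 3, together with $a_{k+1}\le|b|\le\|A_k\|_F/\mu$, gives

$$\|A_k\|=O(\varepsilon_k^2),\qquad a_k=O(\varepsilon_k^2). \tag{8}$$

All constants in $O(\cdot)$ are independent of $k$ and $\varepsilon$.

We call a sequence *negligible* if it is $O(\varepsilon k^{-N})$ for every $N$. By (3), $\varepsilon_k$ is negligible. A negligible sequence remains so when it is multiplied by a power of $k$, or replaced by the sequence of its tail sums.

Define

$$\gamma(u)=\mu^{-1}e^{-u_1^2}(\cos u_2\cos u_3,\ \cos u_2\sin u_3,\ \sin u_2),\qquad y^k=\Big(\frac1{k+1},\frac1{(k+1)^2},\frac1{(k+1)^3}\Big).$$

All derivatives of $\gamma$ are bounded. By Lemma 3(ii) we can choose points $u^k\in R^{n-3}$, in a bounded set independent of $\varepsilon$, such that

$$\gamma(u^k)=\bar p^k,\qquad(u^k_4,u^k_5,u^k_6)=y^k. \tag{9}$$

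The point $u^{k+1}$ is available at the end of stage $k$. The next lemma turns the plan into an exact run in $R^n$.

**Lemma 4.** *For all small $\varepsilon$ there are disturbances $E_k$ as in Lemma 3, a matrix $B_1$, points $x^k=(v^k,u^k)$ and vectors $g^k$ with the following properties.*

*(i) If the algorithm is given the gradients $g^k$ and the functions $\pi_k^-$, then it produces the points $x^k$ and the planned records.*

*(ii) The sequences $v^k$ and $g^k-(\gamma(u^k),0)$ are negligible.*

P r o o f. Put $\rho^k=\varepsilon_k(u^k-u^{k+1})/\theta_k=O(\varepsilon_k)$. By induction we construct $g^k$ and a matrix

$$T_k=\begin{pmatrix}L_k&0\\J_k&M_k\end{pmatrix},\qquad L_k=(I+E_k)A_k,$$

which equals $B_k^T$ up to an orthogonal factor on the left. We require that $E_k=O(\varepsilon_k)$, $\|M_k-I\|\le1/2$, and

$$T_kg^k=a_k\zeta,\qquad \zeta=(\zeta_V,\zeta_U),\qquad|\zeta|=1,\qquad M_k^T\zeta_U=\rho^k, \tag{10}$$

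where $\zeta_V$ is a positive multiple of $e_k$. Since $d^k=a_kT_k^T\zeta$, the step is then

$$x^{k+1}-x^k=-(\theta_k/\varepsilon_k)\,T_k^T\zeta, \tag{11}$$

and its $u$-component is $u^{k+1}-u^k$, as required.

To start, take $B_1=T_1=\operatorname{diag}(\varepsilon^2I,I)$, $E_1=0$ and $x^1=(0,u^1)$. Carry out stage 1 of the plan and define $g^1$ by (10).

Suppose that $T_k$ and $g^k$ have been constructed. Then $E_k$, and hence $A_{k+1}$, is known. We carry out stage $k+1$, which gives $\rho^{k+1}$. With $b$ and $\kappa$ from stage $k$, put

$$\zeta_U'=M_k^{-T}(a_{k+1}\rho^{k+1}-\kappa_1\rho^k)/\kappa_2.$$

By Lemma 3(i), $\zeta_U'=O(\varepsilon_k)$. We complete it to a unit vector $\zeta'=(\zeta_V',\zeta_U')$ orthogonal to $\zeta$, with $\zeta_V'=e_k'+O(\varepsilon_k)$, and define

$$g^{k+1}=T_k^{-1}(b_1\zeta+b_2\zeta').$$

The record of iteration $k$ is now exactly the planned one. So the algorithm replaces $T_k$ by $\tilde WT_k$, where $\tilde W$ acts as $P_k$ in the basis $\zeta,\zeta'$ and as the identity on the orthogonal complement. We have

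$$\tilde W=\operatorname{diag}(\bar W_k,I)+O(\varepsilon_k).$$

The image of $\{0\}\times R^{n-3}$ under $\tilde W$ makes an angle $O(\varepsilon_k)$ with that subspace. Multiplying $\tilde W$ on the left by an orthogonal matrix $I+O(\varepsilon_k)$, we therefore obtain a block lower triangular matrix $K=\operatorname{diag}(\bar W_k,I)+O(\varepsilon_k)$.

The unit vector $K(b_1\zeta+b_2\zeta')/a_{k+1}$ equals $(e_{k+1},0)+O(\varepsilon_k)$. After a further rotation $I+O(\varepsilon_k)$ of the first three coordinates, its first block is a positive multiple of $e_{k+1}$. We absorb this rotation into $K$ and set $T_{k+1}=KT_k$. Then

$$E_{k+1}=K_{11}\bar W_k^{-1}-I=O(\varepsilon_{k+1}),\qquad M_{k+1}=(I+O(\varepsilon_k))M_k.$$

Since $\sum\varepsilon_k=O(\varepsilon)$, the bounds on $\sum\|E_k\|$ and $\|M_k-I\|$ are preserved for small $\varepsilon$. The new direction is

$$d^{k+1}=T_k^T\tilde W^2T_kg^{k+1}=T_k^T(\kappa_1\zeta+\kappa_2\zeta'). \tag{12}$$

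Its $u$-component is $a_{k+1}\rho^{k+1}$. This is the last equality in (10) for $k+1$. The induction is complete, and (i) is proved.

Write $g^k=(p^k,q^k)$. We have $p^1=\bar p^1+O(\varepsilon)$. Since $|b|\,\|A_k^{-1}\|\le1/\mu$, also

$$p^{k+1}=L_k^{-1}(b_1\zeta_V+b_2\zeta_V')=\bar p^{k+1}+O(\varepsilon_k).$$

Put $F_k=M_k^{-1}J_k$. Then $F_{k+1}-F_k=M_{k+1}^{-1}K_{21}L_k$ is negligible. Hence $F_k$ has a limit $F$, and $F_k-F$ is negligible. By (8), (10) and (11), the sequences

$$q^k+F_kp^k=a_kM_k^{-1}\zeta_U,\qquad v^{k+1}-v^k-F_k^T(u^{k+1}-u^k)=-(\theta_k/\varepsilon_k)L_k^T\zeta_V$$

are negligible. They remain so with $F$ in place of $F_k$. In particular, $v^k-F^Tu^k$ converges to some $v^\infty$.

We now replace the variable $v$ by $v-F^Tu-v^\infty$. A gradient $(p,q)$ becomes $(p,q+Fp)$, so (ii) holds in the new variables. By Lemma 1(i), property (i) is preserved. This completes the proof.

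Let $\ell_k$ be the line in $R^3$ through $y^k$ and $y^{k+1}$, for $k\ge0$.

**Lemma 5.** *For $k\ge j+2$ there is an affine function $\lambda_{jk}$ on $R^3$ that equals $0$ on $\ell_j$ and $1$ on $\ell_k$, and whose coefficients are $O((j+1)^6)$. In particular, $\operatorname{dist}(\ell_j,\ell_k)\ge c(j+1)^{-6}$ with $c>0$. These statements remain true if finitely many of the points $y^k$ are moved sufficiently little.*

P r o o f. Restriction to the curve $(s,s^2,s^3)$ identifies affine functions with polynomials of degree at most three. Put $s_k=1/(k+1)$ and $Q(s)=(s-s_j)(s-s_{j+1})$. We take the product of $Q$ and the linear interpolant of $1/Q$ at $s_k$ and $s_{k+1}$. On $[0,s_{j+2}]$, both $1/Q$ and its derivative are $O((j+1)^6)$. This gives the bound.

For fixed $j$, the function $\lambda_{jk}$ solves a $4\times4$ linear system. The system prescribes its values at $y^j,y^{j+1},y^k$ and its derivative along the unit direction of $\ell_k$. These systems, together with their limit as $k\to\infty$, form a compact family. All members are nonsingular, the limit being a Hermite interpolation problem. This property survives a small perturbation, and only finitely many $j$ are affected. This completes the proof.

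Put $X_k(s)=x^k+s(x^{k+1}-x^k)$ and $f_k=-\sum_{j\ge k}\pi_j(t_j)$. By (8), the positive numbers $-\pi_k(t_k)=\theta_k(1-\theta_k/2)a_k/\varepsilon_k$ are negligible, and so is $f_k$. Our first approximation to the objective function is

$$f_0(v,u)=(\gamma(u),v).$$

**Lemma 6.** *There is $\psi\in C^\infty(R^n)$ such that, for all $k\ge1$ and $s\in R$,*

$$(f_0+\psi)(X_k(s))=f_k+\pi_k(st_k),\qquad\nabla(f_0+\psi)(x^k)=g^k.$$

*On each bounded set, $\psi$ and each of its derivatives are $O(\varepsilon)$.*

P r o o f. By Lemma 4(ii), the discrepancies

$$\alpha_k=f_k-f_0(x^k),\qquad G^k=g^k-\nabla f_0(x^k)$$

are negligible. Put

$$\omega_k(s)=f_k+\pi_k(st_k)-f_0(X_k(s)).$$

For each $N$, this function and each of its derivatives are negligible, uniformly for $|s|\le(k+1)^N$. The function $\alpha_k+(G^k,X_k(s)-x^k)$ has the same value and derivative as $\omega_k$ at $s=0$. The corresponding function with $\alpha_{k+1},G^{k+1},x^{k+1}$ has the same value and derivative as $\omega_k$ at $s=1$. Both facts follow from Lemma 4(i).

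Write $y(x)=(u_4,u_5,u_6)$, and put $r_k=c(k+1)^{-6}/2$. By Lemma 5, the $r_k$-neighbourhood of $\ell_k$ meets no line $\ell_j$ with $|j-k|\ge2$. The ball of radius $r_k$ about $y^k\in\ell_{k-1}\cap\ell_k$ meets no line other than these two, and contains no other point $y^j$ with $j\ge1$.

Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Define

$$\psi_k(x)=\chi\big(|y(x)-y^k|^2/r_k^2\big)\,\big[\alpha_k+(G^k,x-x^k)\big],$$

$$\tilde\omega_k(s)=\omega_k(s)-\psi_k(X_k(s))-\psi_{k+1}(X_k(s)),$$

$$\tilde\psi_k(x)=\chi\big(\operatorname{dist}^2(y(x),\ell_k)/r_k^2\big)\ \tilde\omega_k\big(\lambda_{k-1,k+1}(y(x))\big).$$

The function $\tilde\omega_k$ vanishes, together with its derivative, at $0$ and $1$. The function $\lambda_{k-1,k+1}(y(x))$ equals $s$ at $X_k(s)$, equals $0$ on the line $X_{k-1}$, and equals $1$ on the line $X_{k+1}$. Hence $\tilde\psi_k(X_k(s))=\tilde\omega_k(s)$, while $\tilde\psi_k$ vanishes on all the other lines $X_j$. Its gradient vanishes at every $x^j$.

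Differentiating the cutoffs and the functions $\lambda_{k-1,k+1}$ produces only powers of $k$. So on each bounded set every derivative of $\psi_k$ and $\tilde\psi_k$ is negligible. The sum $\psi=\sum_{k\ge1}(\psi_k+\tilde\psi_k)$ has all the required properties. This completes the proof.

**Theorem 1.** *Let $n\ge9$, and let an algorithm of type A or B satisfying (3) be given, with $B_1=I$. Then there are a coercive function $f\in C^\infty(R^n)$ and a starting point $x^1$ such that*

*(i) $f$ has exactly one stationary point, and this is a nondegenerate minimum point;*

*(ii) the Hessian of $f$ is uniformly positive definite outside a ball;*

*(iii) $f$ has positive second derivative along the whole of every search line;*

*(iv) $\inf_k|\nabla f(x^k)|>0$ and $\lim f(x^k)>\min f$.*

P r o o f. Choose $R$, independent of small $\varepsilon$, so that $|X_k(s)|<R$ for all $k$ and all $0\le s\le2/\theta_0$.

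Let $h$ be a smooth convex function that vanishes on $(-\infty,R^2]$ and has $h'>0$ on $(R^2,\infty)$. We have $\|\nabla^2f_0(x)\|=O(1+|x|)$, and the Hessian of $h(|x|^2)$ is at least $2h'(|x|^2)I$. So we may choose $h$ in such a way that

$$\Phi(x)=f_0(x)+h(|x|^2)$$

has Hessian at least $2I$ for $|x|\ge2R$ and is coercive. This function does not depend on $\varepsilon$.

The unit vector in the definition of $\gamma(u)$ is the first row of an orthogonal matrix $Q(u)$ that depends smoothly on $u$. In the variables $\hat v=Q(u)v$ and $u$ we have

$$\Phi=\mu^{-1}e^{-u_1^2}\hat v_1+h(|\hat v|^2+|u|^2).$$

At a stationary point, differentiation in $\hat v_1$ shows that $h'>0$ and $\hat v_1<0$. Differentiation in the other variables then gives $\hat v_2=\hat v_3=0$ and $u=0$. The remaining equation $2h'(\hat v_1^2)|\hat v_1|=1/\mu$ has exactly one negative solution. The Hessian there is at least $2h'I$. Thus $\Phi$ has a single stationary point, and it is nondegenerate.

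Let $\Theta$ be a smooth function with compact support, equal to $1$ for $|x|\le2R$, and put

$$f=\Phi+\Theta\psi.$$

The perturbation has a fixed compact support, and its $C^2$ norm is $O(\varepsilon)$. Hence $f$ is coercive, and (i) and (ii) hold for small $\varepsilon$, with $\nabla^2f\succeq I$ for $|x|\ge2R$.

For $|x|\le2R$, the restriction of $f$ to the line $X_k$ is a strictly convex parabola plus a convex function. This proves (iii).

By the choice of $R$ and Lemma 6, we have $\nabla f(x^k)=g^k$. Also $\varphi_k=\pi_k$ on the whole interval where $\pi_k\le0$. By (iii), $\varphi_k^-=\pi_k^-$. Lemma 4(i) now shows that the algorithm, applied to $f$, generates the points $x^k$.

For small $\varepsilon$ we have $|g^k|\ge c_0/2$. The values $f(x^k)=f_k$ tend to $0$. Since the cluster points of $\{x^k\}$ are not stationary, $\min f<0$. This is (iv).

A linear change of variables makes $B_1=I$ and preserves (i)–(iv). The theorem is proved.

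**Theorem 2.** *Let $n\ge9$, and let an algorithm of type A satisfying (3) be given, with $B_1=I$. Suppose that its dilation rule uses only the numbers $|\xi^j|$, $(\xi^j,\eta^j)$, $|\eta^j|$. Then there are a coercive function $f\in C^\infty(R^n)$ satisfying (i) and (ii) of Theorem 1, and a nonempty open set of starting points for which (iv) holds. On each search line of these runs, $f$ has exactly one stationary point.*

P r o o f. We first arrange that $d^1,\dots,d^n$ are linearly independent. In the proof of Lemma 4, for $k<n$, the subspace $T_k^{-T}\operatorname{span}\{d^1,\dots,d^k\}$ is proper and contains $\zeta$. We can therefore replace $\zeta'$ by an arbitrarily close unit vector that is orthogonal to $\zeta$ and lies outside this subspace. Since $\kappa_2>0$, formula (12) shows that $d^{k+1}$ is then independent of the earlier directions.

We redefine $\rho^{k+1}$ and $u^{k+2}$ according to the new direction. This changes (9) by arbitrarily small amounts for finitely many indices. The estimates of Lemma 4 are unaffected, and Lemma 5 allows such a change. So we obtain a function $f$ as in Theorem 1 for which the steps $\Delta^k=x^{k+1}-x^k$, $1\le k\le n$, form a basis. Let $\nu^1,\dots,\nu^n$ be the dual basis.

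Define $\Pi_1(x)=f(x^1)+(g^1,x-x^1)$ and, for $1\le k\le n$,

$$\Pi_{k+1}(x)=f(x^{k+1})+(g^{k+1},x-x^{k+1})+\tfrac12\big(\Delta^k,\nabla^2f(x^{k+1})\Delta^k\big)\,(\nu^k,x-x^{k+1})^2.$$

For a small $r>0$ put

$$\tilde f=f+\sum_{j=1}^{n+1}\chi\big(|x-x^j|^2/r^2\big)(\Pi_j-f).$$

Since $\Pi_j$ and $f$ agree to first order at $x^j$, the $C^1$ norm of $\tilde f-f$ is $O(r)$. No new stationary points appear, so (i) and (ii) are preserved.

The ball of radius $r$ about $x^j$ meets only the search lines $X_{j-1}$ and $X_j$. On $X_{j-1}$ the functions $\Pi_j$ and $f$ are the same parabola near $x^j$, so nothing changes there. On $X_j$ the slope remains negative near $x^j$.

Thus on each line $X_k$ the function $\tilde f$ has the single stationary point $x^{k+1}$, with positive second derivative. By compactness and (ii), it also has a single stationary point on every sufficiently close parallel line.

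Now start from $x^1+\sum_{j=1}^n\sigma_j\Delta^j$, where the $\sigma_j$ are small. We claim that for $k\le n+1$ the $k$-th iterate is

$$x^k+\sum_{j=k}^n\sigma_j\Delta^j,$$

with gradient $g^k$ and matrix $B_k$. This is clear for $k=1$.

If it holds for some $k\le n$, then the search line is parallel to $\Delta^k$ and contains the point $x^{k+1}+\sum_{j>k}\sigma_j\Delta^j$. Since $(\nu^k,\Delta^j)=0$ for $j>k$, the gradient of $\tilde f$ at that point is $g^{k+1}$, which is orthogonal to $\Delta^k$. Hence this point is the result of the exact line search. The numbers used by the dilation rule are unchanged, so the next matrix is $B_{k+1}$. This proves the claim.

After $n$ iterations all these runs reach $x^{n+1}$ with the matrix $B_{n+1}$. From then on they coincide with the original run. The theorem is proved.

**Remark 2.** The algorithm of [11] begins with one dilation along the first gradient. This is also covered, because the substitution $x=R_\beta(g^1/|g^1|)x'$ produces that initial matrix and does not change the direction of $g^1$. The function of Theorem 1 satisfies every hypothesis of the convergence theorem in [11], with one piece, except convexity. Steepest descent with Wolfe steps converges to its minimum point from every starting point.

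**Remark 3.** Condition (3) cannot be dropped. Let $f$ be coercive and $C^2$, let $B_1=I$, and let the steps be exact or satisfy (4). Since $\|B_k\|\le1$, the cosine of the angle between $g^k$ and $d^k$ is at least $\det B_k$. Zoutendijk's condition [10, Section 3.2] gives $\sum(\det B_k)^2|g^k|^2<\infty$. Hence $\liminf|g^k|=0$ whenever $1/\det B_k=O(\sqrt k)$.

So the $r$-algorithm with prescribed coefficients $\beta_k\in[\beta,1]$ has this convergence property if $\beta_1\cdots\beta_k\ge ck^{-1/2}$. For $n\ge9$ it can fail if the product decays faster than every power of $k$. We do not settle the rates in between.

**Remark 4.** For the $r$-algorithm with a fixed coefficient, $C^\infty$ cannot be replaced by "real analytic" in Theorem 1. Suppose that the steps do not tend to zero. By (iii), $f$ is convex on each step. By the first condition in (4), or by exactness, its values on the step then lie within $O(f(x^k)-f(x^{k+1}))$ of $f(x^k)$. So a subsequence of steps converges to a segment on which $f$ is constant. This is impossible for a coercive analytic function. Hence the steps tend to zero, and Shor's argument [13] gives $\liminf|g^k|=0$.

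We recall that argument. The matrices $\Gamma_k=(B_kB_k^T)^{-1}$ satisfy

$$\Gamma_{k+1}=\Gamma_k+(\beta^{-2}-1)\frac{\Delta\Delta^T}{(\Delta,\Gamma_k^{-1}\Delta)},\qquad\Delta=g^{k+1}-g^k. \tag{13}$$

By the second condition in (4), the denominator is at least $(1-m_1)^2|g^k|^2/\operatorname{tr}\Gamma_k$, where $m_1=0$ for exact steps. If $\inf|g^k|>0$ and $\Delta\to0$, then $\operatorname{tr}\Gamma_k$ grows subexponentially. This contradicts $\det\Gamma_k=\beta^{-2(k-1)}$.

## 4. EXAMPLE

If one asks only for some sequence of Wolfe steps, the mechanism can already be seen in the plane. Write $x=(u,v)$ and let

$$f(u,v)=\frac{(127u-47u^3)\,v}{80},\qquad\beta=\frac13,\qquad x^1=(1,1),\qquad\Gamma_1=\begin{pmatrix}441/3200&-21/80\\-21/80&4/5\end{pmatrix}.$$

Then $g^1=(-7/40,\,1)$. The step $t_1=27/40$ gives $x^2=(-1,-1/2)$ and $g^2=(7/80,\,-1)$. We have

$$f(x^1)-f(x^2)=\frac12,\qquad(g^1,x^1-x^2)=\frac{23}{20},\qquad(g^2,x^1-x^2)=-\frac{53}{40}.$$

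Hence (4) holds for every $m_1>0$ and every $m_2\le10/23$.

In (13) we have $\Delta=(21/80,\,-2)$ and $(\Delta,\Gamma_1^{-1}\Delta)=8$. With $Z=\operatorname{diag}(-1,-1/2)$ this gives

$$\Gamma_2=\Gamma_1+\Delta\Delta^T=\tfrac32Z^{-1}\Gamma_1Z^{-1},\qquad x^2=Zx^1,\qquad f(Zx)=\tfrac12f(x).$$

Positive factors in $f$ and $\Gamma_k$ affect neither the search ray nor the set of points on it that satisfy (4). The iteration therefore repeats, and

$$x^k=\big((-1)^{k-1},\ (-1/2)^{k-1}\big),\qquad|\nabla f(x^k)|\ge1.$$

Changing $f$ outside a disc makes it coercive, and a linear substitution makes $B_1=I$.

Unlike the functions of Section 3, this one is not convex on the search lines, and the steps were chosen by us. We do not know the smallest dimension in which Theorems 1 and 2 hold.

## REFERENCES

1. Burke J. V., Lewis A. S., Overton M. L., The speed of Shor's R-algorithm. IMA Journal of Numerical Analysis 28 (2008), 711-720.
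2. Dai Y.-H., A perfect example for the BFGS method. Mathematical Programming 138 (2013), 501-530.
3. Diao R., Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.
4. Guo J., Lewis A. S., Rescaling nonsmooth optimization using BFGS and Shor updates. arXiv:1802.06453, 2018.
5. Kappel F., Kuntsevich A. V., An implementation of Shor's r-algorithm. Computational Optimization and Applications 15 (2000), 193-205.
6. Liu B., Wang Z., Wen Z., Zhang L., Yuan Y., On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.
7. Mascarenhas W. F., The BFGS method with exact line searches fails for non-convex objective functions. Mathematical Programming 99 (2004), 49-61.
8. Mascarenhas W. F., The divergence of the BFGS and Gauss Newton methods. Mathematical Programming 147 (2014), 253-276.
9. Nemirovski A. S., Yudin D. B., Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
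10. Nocedal J., Wright S. J., Numerical Optimization, 2nd ed. Springer, 2006.
11. Pham Trong Quat, A subgradient algorithm with space dilation for solving minimax problems.
12. Powell M. J. D., Nonconvex minimization calculations and the conjugate gradient method. Lecture Notes in Mathematics 1066, Springer, 1984, 122-141.
13. Shor N. Z., Minimization Methods for Non-Differentiable Functions. Springer, 1985.
14. Shor N. Z., Zhurbenko N. G., A minimization method using the operation of extension of the space in the direction of the difference of two successive gradients. Cybernetics 7 (1971), 450-459.
15. Stetsyuk P. I., Convergence of r-algorithms. Cybernetics and Systems Analysis 31 (1995), 935-937.
16. Whitney H., Analytic extensions of differentiable functions defined in closed sets. Transactions of the American Mathematical Society 36 (1934), 63-89.
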